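\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bx}[2]{\mathrm{box}(#1,#2)}
\newcommand{\at}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{Constrained Budget Aggregation: Truthfulness and Polymatroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In budget aggregation, each voter proposes a division of a budget and evaluates the outcome by its $\ell_1$-distance from her proposal. We ask which constraints on the outcome are compatible with truthfulness, anonymity, and Pareto optimality, when the proposals themselves need not obey the constraints. We give an exact answer, provided that the voters also divide a sufficiently large earmarked sum between two further alternatives: the three axioms are compatible if and only if the feasible allocations are the bases of a polymatroid. This holds for every closed feasible set, for any number $n\ge2$ of voters, and for both integral and divisible budgets. It also holds for randomized mechanisms, with truthfulness and Pareto optimality evaluated in expectation. For deterministic integral mechanisms and an even number of voters, we also prove an impossibility without any earmarking: if the budget is large enough, one indivisible project of cost at least two, next to two unrestricted alternatives, makes the axioms incompatible.
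\end{abstract}

\section{Introduction}

You chair the finance committee of a small town, and the residents are about to vote on next year's budget. You would like them to have no reason to exaggerate. Unfortunately, not every division of the money can be implemented. Spending on each district is capped, the footbridge has to be paid for in full or not at all, and a regional grant may only be used for the library and the sports hall. Is there a sensible voting rule that respects these constraints and still rewards honesty?

Without constraints, the answer is yes. In \emph{budget aggregation}, each voter reports her ideal allocation, and her disutility is the $\ell_1$-distance between this allocation and the outcome. Minimizing the total disutility, with suitable tie-breaking, is truthful, anonymous, and Pareto optimal \citep{LNP08,GKSA19}, and this rule belongs to a large family of truthful \emph{moving-phantom mechanisms} \citep{FPPV21}. Few voting problems admit such a rule, which is a main reason for the interest in the model.

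\citet{SSU25} discovered that this positive result is sensitive to restrictions on the outcome. They required the outcome to be integral. If the votes are integral as well, moving-phantom mechanisms can be adapted. If the votes may be fractional, so that only some of the possible votes are feasible outcomes, then every truthful and onto mechanism with at least three outcomes is dictatorial. Integrality, however, is only one of many constraints that a budget can face. In this paper, we allow an arbitrary set of feasible allocations and ask where the boundary between possibility and impossibility lies.

\subsection{Our Contributions}

We treat an \emph{integral} and a \emph{fractional} setting in parallel. In both, a voter may report any division of the budget, feasible or not.

\paragraph{Polymatroid Constraints: Possibility.}
If the feasible allocations are the bases of a polymatroid, we obtain a class of truthful and anonymous \emph{priority mechanisms}, one of which minimizes the total disutility (Theorem~\ref{thm:priority}). The class extends the integral moving-phantom mechanisms.

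\paragraph{Arbitrary Constraints: Characterization.}
Our main result is a converse that applies to all mechanisms (Theorem~\ref{thm:main}). Let $X$ be any feasible set, and suppose that the vote also determines how a large enough earmarked sum, which we call the \emph{pot}, is split between two further alternatives. For each $n\ge2$, a truthful, anonymous, and Pareto optimal mechanism exists if and only if $X$ is the set of bases of a polymatroid. The boundary is the same for randomized mechanisms that are truthful in expectation and ex-ante Pareto optimal. Consequently, polymatroid constraints form the unique largest class that admits such mechanisms, contains the unconstrained problems, and is closed under voting on two budgets at once. For two voters, we do not need anonymity: if $X$ is not of this form, truthfulness and Pareto optimality let one voter push almost the whole pot to either side (Theorem~\ref{thm:two}).

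\paragraph{Indivisible Projects.}
The pot cannot be omitted for general $X$. It can be omitted for constraints that restrict alternatives individually, such as indivisible projects and minimum funding levels. Consider deterministic integral mechanisms for an even number of voters, with two unrestricted alternatives and a large enough budget. We show that the three axioms are compatible exactly when the admissible amounts of every alternative form an interval (Theorem~\ref{thm:gap}).

\subsection{Related Work}

Most work on truthful budget aggregation concerns the unconstrained model. There, truthful mechanisms other than moving-phantom mechanisms exist \citep{BFSU24}, truthfulness and Pareto optimality conflict with proportionality \citep{BGSS24}, and the welfare cost of proportionality is known \citep{CFSU26}.

The closest result on constraints is due to \citet{GSG23}. For unit-cost projects, they showed that welfare maximization remains truthful under laminar funding constraints, and that it can be manipulated without this structure. \citet{DF12} studied manipulations of welfare maximization over subsets of the hypercube. Our negative results are not tied to a particular rule, and they cover every feasible set outside the polymatroid class. The dictatorship theorem of \citet{SSU25} also applies to all deterministic mechanisms. It concerns one family of feasible sets and uses weaker axioms, so neither result implies the other. Voting under constraints is well understood for much richer preference domains, on which truthfulness forces issue-by-issue voting \citep{BMN97,NP07}. Those characterizations do not carry over to $\ell_1$ disutilities.

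Characterizing a class by combining each non-member with a simple member is a familiar approach \citep{GS99}. In matching, it has singled out matroid-type constraints \citep{IK25,EY26}. Theorem~\ref{thm:two} is in the spirit of the two-agent dictatorship theorem of \citet{Zhou91} for exchange economies.

\section{Model and Preliminaries}

Let $\G=\mathbb{Z}$ in the \emph{integral setting} and $\G=\mathbb{R}$ in the \emph{fractional setting}, and let $\G_+$ be the set of non-negative elements of $\G$. Statements apply to both settings unless we say otherwise. We write $[m]=\{1,\dots,m\}$, and $e_j$ denotes the $j$th unit vector. For a vector $v$, let $v(S)=\sum_{j\in S}v_j$ and $|v|=v([m])$, and let $\norm{v}$ be its $\ell_1$-norm. The coordinatewise minimum, maximum, and positive part are written $u\wedge v$, $u\vee v$, and $v^+$. Define
\[
\bx{u}{v}=\{z\in\G^m \mid u\wedge v\le z\le u\vee v\}.
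\]
A vector $z\in\G^m$ lies in $\bx{u}{v}$ if and only if $\norm{u-z}+\norm{z-v}=\norm{u-v}$. In the integral setting, the left-hand side is at least $\norm{u-v}+2$ for every other $z$.

The \emph{allocations} of a budget $b\in\N$ over $m$ alternatives form the set
\[
V^m_b=\{z\in\G_+^m \mid |z|=b\}.
\]
A \emph{feasible set} is a non-empty closed set $X\subseteq V^m_b$. Each voter $i\in[n]$ has a vote $p_i\in V^m_b$, which need not lie in $X$. Her \emph{disutility} for $z\in X$ is $\norm{p_i-z}$.

\paragraph{Mechanisms.}
A \emph{deterministic mechanism} on $X$ maps each profile $P=(p_1,\dots,p_n)$ to an element of $X$. A \emph{randomized mechanism} maps each profile to a lottery (a Borel probability distribution) on $X$, which voters evaluate by their expected disutility.

\paragraph{Axioms.}
A mechanism is \emph{truthful} if no voter can ever lower her (expected) disutility by changing her report. It is \emph{anonymous} if reordering the votes does not change the output. A deterministic mechanism is \emph{Pareto optimal} if, at every profile, no element of $X$ is weakly better than the output for all voters and strictly better for some. For a randomized mechanism, we require the same with lotteries on $X$ in place of elements of $X$; this is ex-ante Pareto optimality.

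\paragraph{Earmarked Budgets.}
The \emph{direct sum} of $X\subseteq V^m_b$ and $Y\subseteq V^{k}_{c}$ is
\[
X\oplus Y=\{(x,y)\mid x\in X,\ y\in Y\}\subseteq V^{m+k}_{b+c}.
\]
It describes a single vote on two budgets between which no money can be moved. We write $X_c=X\oplus V^2_c$ and call the second summand the \emph{pot}. A vote for $X_c$ is an arbitrary element of $V^{m+2}_{b+c}$.

\subsection{Polymatroids}

We call $X$ \emph{polymatroidal} if it is the set of bases of a polymatroid, that is,
\[
X=\{z\in V^m_b\mid z(S)\le\rho(S)\text{ for all }S\subseteq[m]\}
\]
for a monotone submodular function $\rho:2^{[m]}\to\G_+$ with $\rho(\emptyset)=0$ and $\rho([m])=b$. Examples are $V^m_b$ itself, feasible sets given by lower and upper quotas on a laminar family of groups of alternatives, and, in the integral setting, the bases of a matroid. Direct sums of polymatroidal sets are polymatroidal. We refer to \citet{Fuj05} for background.

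We use three standard facts. The phrase ``for small $\eps$'' means $\eps=1$ in the integral setting, and all sufficiently small $\eps>0$ in the fractional setting.
\begin{description}
\item[(F1)] If $X$ is polymatroidal, $x,y\in X$, and $x_i>y_i$, then there is $j$ with $x_j<y_j$ such that $x-\eps(e_i-e_j)$ and $y+\eps(e_i-e_j)$ lie in $X$ for small $\eps$ \citep[Chapter~4]{Mur03}.
\item[(F2)] In the integral setting, suppose that for all $x,y\in X$ and $i$ with $x_i>y_i$, there is $j$ with $x_j<y_j$ and $x-e_i+e_j\in X$. Then $X$ is polymatroidal \citep[Chapter~4]{Mur03}.
\item[(F3)] Let $Q\subseteq\mathbb{R}^m_+$ be non-empty, compact, and downward closed. Suppose that for every $w\in\mathbb{R}^m_+$, all maximal elements of $\{u\in Q\mid u\le w\}$ have the same sum. Then $Q=\{u\ge0\mid u(S)\le\rho(S)\text{ for all }S\}$ for a monotone submodular $\rho$ with $\rho(\emptyset)=0$ and $\rho([m])=\max_{u\in Q}|u|$ \citep{Edm70}.
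\end{description}

By (F1), the following sets are not polymatroidal:
\begin{itemize}
\item $\{(2,0),(0,2)\}$, which describes two indivisible projects;
\item $\{(1,0,0,1),(0,1,1,0)\}$, which arises from crossing quotas;
\item $\{z\in V^3_2\mid z_1\ge z_2\}$, which ties one alternative to another;
\item in the fractional setting, the set of all integral allocations over $m\ge2$ alternatives.
\end{itemize}

\section{Polymatroid Constraints: Possibility}\label{sec:positive}

A moving-phantom mechanism can be read as a greedy procedure. Each unit of spending has a priority that grows with the number of voters who ask for it, and the units of highest priority are funded. This description also makes sense under constraints.

\paragraph{Priority Mechanisms.}
A \emph{priority system} consists of a bounded function $\pi_j(t,s)$ for each alternative $j$, defined for $t\in(0,b]$ and $s\in\{0,\dots,n\}$, that is non-increasing in $t$ and non-decreasing in $s$. To avoid ties, we require in the fractional setting that $\pi_j$ is strictly decreasing in $t$. In the integral setting, we require that $\pi_j$ depends on $t$ only through $\lceil t\rceil$, and that the functions of different alternatives have no value in common. Given a profile, let $s_j(t)$ be the number of voters $i$ with $p_{i,j}\ge t$. The \emph{priority mechanism} returns the allocation $z\in X$ that maximizes
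\[
F(z)=\sum_{j\in[m]}\int_0^{z_j}\pi_j(t,s_j(t))\,dt.
\]

Every integral moving-phantom mechanism of \citet{SSU25} arises in this way for $X=V^m_b$. To see this, let its phantoms continue one step at a time until they all reach $b$, and let $-\pi_j(t,s)$ be the first time at which $n+1-s$ phantoms of alternative $j$ have reached $\lceil t\rceil$.

\begin{theorem}\label{thm:priority}
If $X$ is polymatroidal, then every priority mechanism on $X$ is well defined, anonymous, and truthful. Moreover, one of these mechanisms minimizes the sum of the disutilities at every profile.
\end{theorem}

The proof is in Appendix~\ref{app:positive}. It combines the accounting argument of \citet{FPPV21} with the well-known substitutes property of concave maximization over polymatroids. When a voter misreports on one alternative, the amount on that alternative moves away from her true vote, and all other amounts together move by no more than that.

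\section{Arbitrary Constraints: Characterization}\label{sec:main}

We now state our main result.

\begin{theorem}\label{thm:main}
Let $X\subseteq V^m_b$ be a feasible set, let $n\ge2$, and let $c\ge 4b$ be an integer. If $n$ is odd, assume also that $c\ge(m-1)b$. The following are equivalent:
\begin{enumerate}
\item[(i)] $X$ is polymatroidal.
\item[(ii)] Some deterministic mechanism on $X_c$ for $n$ voters is truthful, anonymous, and Pareto optimal.
\item[(iii)] Some randomized mechanism on $X_c$ for $n$ voters is truthful, anonymous, and Pareto optimal.
\end{enumerate}
\end{theorem}

The idea behind the impossibility is as follows. In a set that is not polymatroidal, voters can prefer one allocation to another with different intensities. The pot acts as a currency, so Pareto optimality requires a voter with a mild preference to give way to a voter with a strong one, unless the latter has no share of the pot to pay with. If neither voter controls the pot, then each of two mild voters can get her way by exaggerating, and no outcome is good enough to deter both.

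\subsection{Obstructions}

We first locate the mild preferences. In the following lemma, $p$ is a weakened demand for $x$, and $q$ is a weakened demand for $y$. The proof is in Appendix~\ref{app:obstruction}.

\begin{lemma}\label{lem:obstruction}
If $X$ is not polymatroidal, then there are $x,y\in X$ and $p,q\in\G_+^m$ such that
\begin{gather}
X\cap\bx{x}{q}=\{x\},\qquad X\cap\bx{p}{y}=\{y\},\qquad X\cap\bx{p}{q}=\emptyset,\label{eq:O1}\\
\norm{x-p}\le b,\qquad \norm{y-q}\le b,\qquad \norm{x-p}+\norm{y-q}\le\norm{p-q}.\label{eq:O2}
\end{gather}
In the integral setting, we can also ensure that $\norm{x-p}=\norm{y-q}=1$ and $\norm{x-y}=\norm{p-q}+2$.
\end{lemma}

\subsection{Two Voters}

Consider a mechanism on $X_c$ for two voters. We say that a voter \emph{can cap} an alternative of the pot if she has a report under which this alternative receives less than $2b$ in expectation, whatever the other voter reports. Note that this bound does not depend on $c$.

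\begin{theorem}\label{thm:two}
Suppose that $X$ is not polymatroidal and $c\ge4b$. In every truthful and Pareto optimal mechanism on $X_c$ for two voters, deterministic or randomized, one voter can cap each of the two alternatives of the pot, and the other voter can cap neither.
\end{theorem}

For the rest of this subsection, fix such a mechanism, and take $x,y,p,q$ from Lemma~\ref{lem:obstruction}. We write $(z,t)$ for the outcome $(z,t,c-t)\in X_c$.

\paragraph{Votes and Losses.}
Let $r\in\G_+^m$, let $\sigma=|r|-b$, and let $w=\max(\sigma,-\sigma)$. For $a\in\G$ with $w\le a\le c$, define the vote
\[
r\at{a}=\big(r,\ a-\sigma^+,\ c-a+(-\sigma)^+\big)\in V^{m+2}_{b+c}.
\]
Its disutility for $(z,t)$ is $\norm{r-z}+|t-a|+|t-(a-w)|$. This equals $w+2L$, where
\[
L=\tfrac12\norm{r-z}+\mathrm{dist}\big(t,[a-w,a]\big).
\]
We call $L$ the \emph{loss} of $r\at{a}$ and use it in place of the disutility. We have $w=0$ for $r\in\{x,y\}$. For $r\in\{p,q\}$, we have $w\le b$ by \eqref{eq:O2}, and $w=1$ in the integral setting.

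\paragraph{Yielding.}
Let $k\in\G_+$ with $a+k\le c$. We say that $q\at{a}$ \emph{yields at distance $k$} if the outcome at the profile $(x\at{a+k},q\at{a})$ is almost surely of the form $(x,t)$ with $a\le t\le a+k$. Likewise, $p\at{a}$ \emph{yields at distance $k$} if the outcome at $(p\at{a},y\at{a+k})$ is almost surely of the form $(y,t)$ with $a\le t\le a+k$. In the next two lemmas, $(r,v)$ stands for either $(q,x)$ or $(p,y)$, and $h=\frac12\norm{r-v}$.

\begin{lemma}\label{lem:dichotomy}
If $r\at{a}$ does not yield at distance $k$, then at the corresponding profile, the expected loss of $r\at{a}$ is less than $h$, and the expected loss of $v\at{a+k}$ is greater than $k$.
\end{lemma}

\begin{proof}
At any outcome $(z,t)$, the two losses sum to at least $h+k$. Equality holds if and only if $z\in\bx{r}{v}$ and $a\le t\le a+k$. By \eqref{eq:O1}, the first condition means that $z=v$. Hence the expected losses $L_r$ and $L_v$ satisfy $L_r+L_v>h+k$, and it suffices to show that $L_r<h$.

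Suppose that $L_r\ge h$, and let $\lambda=\min(L_r-h,k)$. The outcome $(v,a+\lambda)$ has losses $h+\lambda\le L_r$ and $k-\lambda\le L_v$, and their sum is less than $L_r+L_v$. If $\lambda\in\G$, this contradicts Pareto optimality. This covers the fractional setting. It also covers deterministic integral mechanisms, because $\norm{r-z}$ has the same parity for all $z\in X$. For a randomized integral mechanism, we use instead the lottery over $(v,a+\lfloor\lambda\rfloor)$ and $(v,a+\lceil\lambda\rceil)$ with mean $(v,a+\lambda)$, which has the same expected losses.
\end{proof}

\begin{lemma}\label{lem:yield}
Suppose that neither voter can cap the first alternative of the pot, and let $w\le a\le b$. Then $r\at{a}$ yields at distance $1$ in the integral setting, and at arbitrarily small positive distances in the fractional setting.
\end{lemma}

\begin{proof}
Against $r\at{a}$, the other voter has a report that achieves $\E[t]\ge2b$. If her true vote is $v\at{c}$, this report gives her an expected loss of at most $b+(c-2b)\le c-a$. By truthfulness and Lemma~\ref{lem:dichotomy}, $r\at{a}$ yields at distance $c-a$.

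Now suppose that $r\at{a}$ yields at distance $k$, and let $k'\in\G$ satisfy $k/2\le k'\le k$. A voter with vote $v\at{a+k'}$ who reports $v\at{a+k}$ has a loss of at most $\max(k',k-k')=k'$. By truthfulness and Lemma~\ref{lem:dichotomy} again, $r\at{a}$ yields at distance $k'$. The claim follows by repeatedly halving the distance, rounding up in the integral setting.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
It suffices to show that some voter can cap the first alternative of the pot. Indeed, by symmetry, some voter can then also cap the second. Two different voters cannot cap different alternatives, since using both reports at once would give $c<4b$. Together, these facts imply the theorem. So suppose for contradiction that neither voter can cap the first alternative.

\medskip\noindent\textbf{Fractional setting.}
Consider the profile $(p\at{b},q\at{b})$. By Lemma~\ref{lem:yield}, there are arbitrarily small $\eps>0$ for which the report $x\at{b+\eps}$ gives voter~1 a loss of at most $\frac12\norm{p-x}+\eps$. By truthfulness, her expected loss is at most $\frac12\norm{p-x}$. In the same way, the expected loss of voter~2 is at most $\frac12\norm{q-y}$. By \eqref{eq:O2}, the sum is at most $\frac12\norm{p-q}$. However, $X$ does not meet $\bx{p}{q}$, so the losses sum to more than $\frac12\norm{p-q}$ at every outcome. This is a contradiction.

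\medskip\noindent\textbf{Integral setting.}
Let $d=\norm{p-q}$. By Lemma~\ref{lem:obstruction}, $d$ is even and at least $2$, and $\norm{x-q}=d+1$. Since $\norm{x-y}\ge4$, we have $b\ge2$. By Lemma~\ref{lem:yield}, the votes $q\at2$, $p\at1$, and $p\at2$ all yield at distance $1$. Let $h=\frac12\norm{q-x}$.

\smallskip\noindent\emph{Step 1: For some $a\in\{1,2\}$, the expected loss of voter 1 at $(x\at{a},q\at{a+1})$ is less than $2$.}

The outcome at $(x\at3,q\at2)$ is $(x,2)$ or $(x,3)$. If $(x,2)$ has positive probability, then a voter with vote $x\at1$ obtains an expected loss below $2$ by reporting $x\at3$. By truthfulness, we can take $a=1$.

Otherwise, the outcome is $(x,3)$, and the loss of $q\at2$ is $h+1$. We claim that $q\at3$ yields at distance $0$. If not, then by Lemma~\ref{lem:dichotomy} its expected loss against $x\at3$ is less than $h$. The losses of $q\at2$ and $q\at3$ differ by at most $1$ at every outcome, so a voter with vote $q\at2$ would gain by reporting $q\at3$. Hence the outcome at $(x\at3,q\at3)$ is $(x,3)$. This outcome has loss $1$ for $x\at2$, so we can take $a=2$.

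\smallskip\noindent\emph{Step 2: Let $\mu$ be the output at $(x\at{a},q\at{a+1})$. The expected loss of $p\at{a}$ under $\mu$ is less than $(d+1)/2$.}

The loss of $p\at{a}$ exceeds that of $x\at{a}$ by at most $1/2$. By Step~1, its expectation is less than $5/2$, which settles the case $d\ge4$.

Let $d=2$, so that $\norm{x-q}=3$. Every outcome $(z,t)$ in the support of $\mu$ is Pareto optimal for $(x\at{a},q\at{a+1})$. Comparing it with $(z,a)$ shows that $t=a$. Comparing it with $(x,a)$ shows that $z=x$ or $\norm{q-z}<3$. If $z\ne x$, we thus have $\norm{q-z}=1$ by parity, and $z\notin\bx{x}{q}$ gives $\norm{x-z}\ge4$. Such an outcome has loss at least $2$ for $x\at{a}$, so by Step~1, the event $z=x$ has positive probability. The loss of $p\at{a}$ is $1/2$ if $z=x$, and at most $\frac12(\norm{p-q}+\norm{q-z})=3/2$ otherwise. Its expectation is therefore less than $3/2$.

\smallskip\noindent\emph{Step 3: A contradiction at the profile $(p\at{a},q\at{a+1})$.}

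By Step~2, voter~1 can obtain an expected loss below $(d+1)/2$ by reporting $x\at{a}$. Since $p\at{a}$ yields at distance $1$, voter~2 can report $y\at{a+1}$ and obtain $(y,a)$ or $(y,a+1)$. Both outcomes have loss $1/2$ for her. By truthfulness, the expected losses sum to less than $d/2+1$. However, $X$ does not meet $\bx{p}{q}$, so they sum to at least $d/2+1$ at every outcome.
\end{proof}

\subsection{Any Number of Voters}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $X$ is polymatroidal, then so is $X_c$. Theorem~\ref{thm:priority} provides a truthful and anonymous mechanism that minimizes the sum of the disutilities. No allocation or lottery Pareto dominates its output, so (ii) and (iii) hold.

Conversely, let $\A$ be a mechanism as in (ii) or (iii). We derive a mechanism for two voters with the same three properties.

If $n$ is even, we use the standard cloning argument and apply $\A$ to $n/2$ copies of each of the two votes. Anonymity and Pareto optimality are inherited. For truthfulness, replace the copies of a true vote by a misreport one at a time. No step lowers the expected disutility of the true vote.

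If $n$ is odd, then $b+c\ge mb$. Hence there is a vote that assigns at least $b$ to each of the first $m$ alternatives and nothing to the pot. Its distance from every element of $X_c$ is $2c$. We give this vote to the last $n-2$ voters. As they are indifferent among all outcomes, the resulting mechanism for the first two voters inherits all three properties.

In an anonymous mechanism for two voters, both voters can cap the same alternatives. By Theorem~\ref{thm:two}, $X$ is polymatroidal.
\end{proof}

Theorems~\ref{thm:priority} and~\ref{thm:main} immediately give the following.

\begin{corollary}
Fix $n\ge2$. Let $\mathcal{C}$ be a class of feasible sets that contains $V^2_c$ for all $c\in\N$ and is closed under direct sums. Every member of $\mathcal{C}$ admits a truthful, anonymous, and Pareto optimal mechanism, deterministic or randomized, if and only if every member of $\mathcal{C}$ is polymatroidal.
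\end{corollary}

\paragraph{Role of the Assumptions.}
Any two of the three axioms can be satisfied on every feasible set, by a constant mechanism, a serial dictatorship, or welfare maximization with fixed tie-breaking. Random serial dictatorship shows that ex-post Pareto optimality would not suffice in (iii). The pot is needed because majority voting satisfies all three axioms whenever $X$ has two elements. Infeasible votes are needed as well. If $X$ has two elements and votes must lie in $X_c$, then majority voting on $X$ together with a median rule on the pot is truthful and anonymous, and it minimizes the total disutility.

\section{Indivisible Projects}\label{sec:gap}

We now drop the earmarking and consider constraints on individual alternatives in the integral setting. Let $m\ge3$, and let $Z_j\subseteq\mathbb{Z}_+$ be a non-empty set of admissible amounts for each $j\in[m-2]$. The last two alternatives are unrestricted, and all alternatives draw on the same budget:
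\[
X(b)=\{z\in V^m_b\mid z_j\in Z_j\text{ for all }j\in[m-2]\}.
\]
An indivisible project of cost $D$ corresponds to $Z_j=\{0,D\}$, and a minimum funding level to $Z_j=\{0,D,D+1,\dots\}$.

\begin{theorem}\label{thm:gap}
For all sufficiently large $b$ and all even $n\ge2$, the set $X(b)$ admits a deterministic, truthful, anonymous, and Pareto optimal mechanism if and only if each $Z_j$ consists of consecutive integers.
\end{theorem}

The proof, given in Appendix~\ref{app:gap}, provides an explicit bound on $b$. For one indivisible project of cost $D\ge2$ and two unrestricted alternatives, the impossibility holds for all $b\ge3D$. The truthfulness of knapsack voting relies on projects being partially fundable or having unit cost \citep{GKSA19}. Theorem~\ref{thm:gap} shows that, in our model, switching to another deterministic, anonymous, and Pareto optimal rule does not remove the need for such an assumption.

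\section{Conclusion and Future Work}

We have determined which constraints on a budget are compatible with truthfulness, anonymity, and Pareto optimality, when votes are unrestricted and a large enough earmarked sum is divided in the same vote. The answer is the class of polymatroid constraints, regardless of whether the budget is integral or divisible and whether the mechanism may randomize.

Several questions remain. First, Theorem~\ref{thm:gap} removes the earmarking only for constraints on individual alternatives, and it would be interesting to classify arbitrary constraints that share their budget with two unrestricted alternatives. Second, our arguments for many voters use profiles with two equally large camps. We do not know how far anonymity can be weakened when $n\ge3$. Finally, requiring the votes to be feasible enlarges the class of sets that admit good mechanisms, and we leave its characterization open.

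\appendix

\section{Missing Proofs from Section~\ref{sec:positive}}\label{app:positive}

\begin{proof}[Proof of Theorem~\ref{thm:priority}]
Write $g_j(t)=\pi_j(t,s_j(t))$. This function is non-increasing, so $F$ is a sum of concave functions of single coordinates. Every concave function $\varphi$ satisfies
\begin{equation}\label{eq:concave}
\varphi(u+\eps)+\varphi(u'-\eps)\ge\varphi(u)+\varphi(u')\qquad\text{whenever }0<\eps\le u'-u.
\end{equation}
For $z,z'\in X$, call $(i,k)$ an \emph{exchange pair} if $z_i<z'_i$, $z_k>z'_k$, and both $z+\eps(e_i-e_k)$ and $z'-\eps(e_i-e_k)$ lie in $X$ for small $\eps$. By (F1), every coordinate in which $z$ and $z'$ differ belongs to an exchange pair. In the first two parts of the proof, we allow votes to be arbitrary vectors in $\G_+^m$.

\medskip\noindent\textbf{Uniqueness.}
A maximizer exists by compactness. In the fractional setting, it is unique because $F$ is strictly concave and $X$ is convex. In the integral setting, suppose that $z\ne z'$ are maximizers, and take an exchange pair $(i,k)$. By \eqref{eq:concave}, $z+e_i-e_k$ is also a maximizer. Hence $g_i(z_i+1)=g_k(z_k)$, which the definition of a priority system excludes. Thus the mechanism is well defined, and it is clearly anonymous.

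\medskip\noindent\textbf{Truthfulness.}
Let $p$ be the true vote of a voter, and change it into her misreport one coordinate at a time. We show that no step brings the outcome closer to $p$. Consider the step that changes coordinate $j$ from $p_j$ to another value. Let $F,g_j,z$ be the objective, the priority function of $j$, and the outcome before this step, and let $F',g'_j,z'$ be those after it. We have $g'_j\le g_j$ on $(0,p_j]$ and $g'_j\ge g_j$ on $(p_j,b]$. The functions of the other alternatives do not change.

Suppose that $z\ne z'$, and let $(i,k)$ be any exchange pair. By uniqueness, for small $\eps$,
\[
\big[F(z+\eps(e_i-e_k))-F(z)\big]+\big[F'(z'-\eps(e_i-e_k))-F'(z')\big]<0.
\]
By \eqref{eq:concave}, every coordinate other than $j$ contributes a non-negative amount to the left-hand side. Hence $j\in\{i,k\}$, and the contribution of $j$ is negative. If $j=i$ and $z_j<p_j$, then for small $\eps$,
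\[
\int_{z_j}^{z_j+\eps}g_j\ \ge\ \int_{z_j}^{z_j+\eps}g'_j\ \ge\ \int_{z'_j-\eps}^{z'_j}g'_j.
\]
If $j=k$ and $z_j>p_j$, then for small $\eps$,
\[
\int_{z'_j}^{z'_j+\eps}g'_j\ \ge\ \int_{z_j-\eps}^{z_j}g'_j\ \ge\ \int_{z_j-\eps}^{z_j}g_j.
\]
In both cases, the contribution of $j$ would be non-negative. Therefore $p_j\le z_j<z'_j$ or $z'_j<z_j\le p_j$. That is, coordinate $j$ moves away from $p_j$ by $\Delta=|z'_j-z_j|$.

Since every exchange pair contains $j$, all other coordinates that change move in the direction opposite to $j$. As $|z|=|z'|$, they move by $\Delta$ in total. Thus $\norm{p-z'}\ge\norm{p-z}+\Delta-\Delta=\norm{p-z}$.

\medskip\noindent\textbf{Total disutility.}
Let $\pi_j(t,s)=s-\frac{t}{2b}$ in the fractional setting, and $\pi_j(t,s)=s-\frac{j}{2m}$ in the integral setting. In both cases, $s-\frac12\le\pi_j(t,s)\le s$. The sum of the disutilities is $2nb-2W(z)$, where $W(z)=\sum_j\int_0^{z_j}s_j(t)\,dt$.

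Let $z$ be the outcome, and let $z'$ be a maximizer of $W$ that is closest to $z$. Suppose that $z\ne z'$, and take an exchange pair $(i,k)$. The point $z'-\eps(e_i-e_k)$ is closer to $z$, so its $W$-value is less than $W(z')$. By \eqref{eq:concave}, $W(z+\eps(e_i-e_k))>W(z)$. For small $\eps$, the integer-valued functions $s_i$ and $s_k$ are constant on $(z_i,z_i+\eps]$ and $(z_k-\eps,z_k]$, respectively, so $W$ increases by at least $\eps$. Then $F$ increases by at least $\eps/2$, contradicting the choice of $z$. Hence $z$ maximizes $W$.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:main}}\label{app:obstruction}

\begin{proof}[Proof of Lemma~\ref{lem:obstruction}]
\textbf{Integral setting.}
Call $(x,y,i)$ a \emph{violation} if $x,y\in X$, $x_i>y_i$, and $x-e_i+e_j\notin X$ for all $j$ with $x_j<y_j$. By (F2), a violation exists. Choose one that minimizes $\norm{x-y}$. This distance is at least $4$, since otherwise $y$ itself would be of the form $x-e_i+e_j$. Let $p=x-e_i$. There is a coordinate $\ell$ with $p_\ell>y_\ell$, and we let $q=y+e_\ell$. Then $p\in\bx{x}{y}$ and $q\in\bx{p}{y}$, which gives \eqref{eq:O2} and the additional claims of the lemma. It remains to prove \eqref{eq:O1}.

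If $y'\in X\cap\bx{p}{y}$, then $(x,y',i)$ is a violation, and minimality gives $y'=y$. The set $\bx{p}{q}$ is contained in $\bx{p}{y}$, and all of its points exceed $y$ in coordinate $\ell$. So it does not meet $X$.

Finally, let $x'\in X\cap\bx{x}{q}$. Then $x'_\ell>y_\ell$, so $x'\ne y$, and hence $x'\notin\bx{p}{y}$. Since $x'\in\bx{x}{y}$, this means that $x'_i=x_i$. For each $j$ with $x'_j<y_j$, the point $x'-e_i+e_j$ lies in $\bx{p}{y}$. Its $\ell$th coordinate is $x'_\ell$ if $\ell\ne i$ and $p_\ell$ if $\ell=i$, so the point differs from $y$ and is not in $X$. Thus $(x',y,i)$ is a violation, and minimality gives $x'=x$.

\medskip\noindent\textbf{Fractional setting.}
We first show that the following property would make $X$ polymatroidal:
\begin{equation}\label{eq:E}
\text{for all $x,y\in X$ and $x\wedge y\le u\le x$, there is $z\in X$ with $u\le z\le u\vee y$.}
\end{equation}
Assume \eqref{eq:E}, and let $Q=\{u\ge0\mid u\le z\text{ for some }z\in X\}$, so that $X=\{u\in Q\mid |u|=b\}$. We verify the hypothesis of (F3). Let $u$ and $v$ be maximal among the elements of $Q$ below a vector $w$. Choose $x,y\in X$ with $x\ge u$ and $y\ge v$ so that $\norm{x-y}$ is minimal.

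If $u_j<v_j$, then $x_j=u_j$ by the maximality of $u$. Hence $(v-u)^+\le(y-x)^+$. Next, apply \eqref{eq:E} to the vector $u\vee(x\wedge y)$. We obtain $z\in X\cap\bx{x}{y}$ with $u\le z\le u\vee y$, and minimality forces $z=x$. So $x_j=u_j$ whenever $x_j>y_j$, and hence $(x-y)^+\le(u-v)^+$. Altogether,
\[
|(v-u)^+|\le|(y-x)^+|=|(x-y)^+|\le|(u-v)^+|.
\]
This gives $|v|\le|u|$, and by symmetry $|u|=|v|$, as required.

Since $X$ is not polymatroidal, \eqref{eq:E} fails for some $\bar x,\bar y\in X$ and some $u$. Let $S=\{j\mid\bar x_j>\bar y_j\}$. For a vector $z$, let $\psi(z)$ agree with $u$ on $S$ and with $z$ outside $S$. Then $\psi(\bar x)=u$ and $\psi(\bar y)=u\vee\bar y$, so $X$ does not meet $\bx{\psi(\bar x)}{\psi(\bar y)}$. We make two choices in turn:
\begin{itemize}
\item Let $x$ be a point of $X\cap\bx{\bar x}{\psi(\bar y)}$ closest to $\psi(\bar y)$, and let $p=\psi(x)$.
\item Let $y$ be a point of $X\cap\bx{p}{\bar y}$ closest to $p$, and let $q=\psi(y)$.
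\end{itemize}
Both sets are non-empty and compact. By construction,
\[
y\le u\le x\ \text{ on }S,\qquad \bar x\le x\le y\le\bar y\ \text{ outside }S.
\]
By the choice of $x$, it is the only point of $X$ in $\bx{x}{\psi(\bar y)}$, and this box contains $\bx{x}{q}$. By the choice of $y$, it is the only point of $X$ in $\bx{p}{y}$. Moreover, $\bx{p}{q}\subseteq\bx{\psi(\bar x)}{\psi(\bar y)}$. This proves \eqref{eq:O1}. Finally,
\[
\norm{x-p}+\norm{y-q}=x(S)-y(S)=y([m]\setminus S)-x([m]\setminus S)=\norm{p-q}.
\]
This quantity is at most $b$, which proves \eqref{eq:O2}.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:gap}}\label{app:gap}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
If each $Z_j$ consists of consecutive integers and $b\ge\sum_j\min Z_j$, then $X(b)$ is non-empty and given by quotas on single alternatives. It is therefore polymatroidal, and Theorem~\ref{thm:priority} applies.

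Otherwise, we may assume that $Z_1$ contains $\ell$ and $\ell+D$ for some $D\ge2$, and nothing in between. Let $b\ge\ell+3D+\sum_{j=2}^{m-2}\min Z_j$, and suppose that a mechanism with the stated properties exists. By cloning, as in the proof of Theorem~\ref{thm:main}, we may assume that $n=2$.

All votes below assign $\min Z_j$ to each alternative $j\in\{2,\dots,m-2\}$, and we write such a vote $z$ as the triple $(z_1-\ell,z_{m-1},z_m)$. The entries of a triple sum to at least $3D$. We call the triples $(0,s,t)$ \emph{low} and the triples $(D,s,t)$ \emph{high}; both kinds are feasible. Let $\tau=(0,1,-1)$, and measure distances by $\delta(u,v)=\frac12\norm{u-v}$.

For distinct feasible votes $u$ and $v$, say that $v$ \emph{beats} $u$ if the outcome at $(u,v)$ is $v$. By anonymity, the order of the votes does not matter, and two votes cannot beat each other. By truthfulness, if any report leads to an outcome $v\ne u$ against $u$, then $v$ beats $u$.

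\medskip\noindent\emph{Step 1: One kind of vote always wins.}
Call a high vote $u=(D,s,t)$ and a low vote $v$ \emph{close} if $\delta(u,v)=D$, that is, if $v=(0,s+k,t+D-k)$ with $0\le k\le D$. A feasible allocation $z\ne u$ with $z_1\ge\ell+D$ is at distance at least $D$ from $v$, so it is Pareto dominated by $u$. Symmetrically, a feasible $z\ne v$ with $z_1\le\ell$ is dominated by $v$. Hence one of $u$ and $v$ beats the other.

Suppose that a vote of either kind beats a close vote $v'$, and that its shift by $\tau$ or $-\tau$ is also close to $v'$. Then the shifted vote beats $v'$ too, because its owner could otherwise reduce her distance from $D$ to $1$ by misreporting. The votes close to $v'$ are consecutive shifts of one another. So in any two close pairs that share a vote, the winners are of the same kind. The graph of close pairs is connected, so the same kind wins in all close pairs. Let $\Lambda$ be the set of votes of the losing kind.

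\medskip\noindent\emph{Step 2: If $u\in\Lambda$ has last entry at least $D$, then $u+k\tau$ beats $u$ for some $k\ge1$.}
Define votes $v$ and $r$ by
\begin{align*}
v&=(0,s+D,t), & r&=(D-1,\,s+D,\,t-D+1) &&\text{if }u=(D,s,t),\\
v&=(D,s,t-D), & r&=(1,\,s+D-1,\,t-D) &&\text{if }u=(0,s,t).
\end{align*}
In both cases, $v$ is close to $u$ and hence beats it, $\delta(r,v)=D-1$, and $\delta(r,u)=D$. The vote $r$ is infeasible. The feasible points of $\bx{u}{r}$ are exactly the points $u+k\tau$ with $0\le k\le D-1$, and $\delta(r,u+k\tau)=D-k$.

Let $z$ be the outcome at $(u,r)$. The voter with vote $r$ could report $v$, so $\delta(r,z)=D-k$ for some $k\in\{1,\dots,D-1\}$. Since $u+k\tau$ does not dominate $z$, we have $\delta(u,z)\le k$. Thus $z\in\bx{u}{r}$ and $z=u+k\tau$.

\medskip\noindent\emph{Step 3: The least such $k$ is at most $2$, and if it equals $2$, then $u+2\tau$ also beats $u+\tau$.}
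For two votes in $\Lambda$, Pareto optimality places the outcome on the segment between them. Suppose that the least $k$ is at least $2$. By its minimality, the outcome at $(u,u+(k-1)\tau)$ is $u$. The second voter could obtain $u+k\tau$, at distance $1$ from her vote, so $k-1\le1$. If $k=2$ and $u+\tau$ beat $u+2\tau$, then a voter with vote $u$ who faces $u+2\tau$ would gain by reporting $u+\tau$. So $u+2\tau$ beats $u+\tau$.

\medskip\noindent\emph{Step 4: A contradiction.}
Steps~2 and~3 also hold with the last two alternatives interchanged, that is, with $-\tau$ in place of $\tau$. Choose $u\in\Lambda$ whose last two entries are both at least $D$. One of $u$ and $u+\tau$ beats the other.

Suppose that $u$ beats $u+\tau$. By Steps~2 and~3, $u+2\tau$ beats both $u$ and $u+\tau$. The same steps, applied to $u+2\tau$ in direction $-\tau$, show that $u$ or $u+\tau$ beats $u+2\tau$. This is a contradiction. If $u+\tau$ beats $u$, the mirrored argument shows that $u-\tau$ beats both $u$ and $u+\tau$ and is beaten by one of them, which is again a contradiction.
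\end{proof}

\end{document}
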